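# EXACT BANDWIDTH CONDITIONS FOR KERNEL-TYPE DENSITY AND FAILURE RATE ESTIMATION UNDER ASSOCIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the strictly stationary, weakly associated sequences in $R^d$ with a uniformly continuous density and covariances of order $O(\theta(k))$. For a directly Riemann integrable probability kernel, and bandwidths with $h_n\downarrow0$ and $nh_n^d$ nondecreasing, we give necessary and sufficient conditions for the kernel density estimator to be uniformly strongly consistent throughout this class. Two families of nonincreasing bounds $\theta$ are covered. For a family of rapidly decreasing bounds, which includes all stretched exponentials, the condition is $nh_n^d/\max_k k\log^+(n\theta(k)/k)\to\infty$. Under geometric decay this reads $nh_n^d/(\log n)^2\to\infty$. For bounds of polynomial type, the condition is the convergence of an explicit series. When $d=1$ the counterexamples are associated, and the same conditions are exact for the failure rate estimator.

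*Key words and phrases:* Associated sequences, bandwidth, density estimator, failure rate, uniform strong consistency.

## 1. Introduction

Consider a strictly stationary sequence $\{X_n\}$ of random vectors in $R^d$ with common density $f$. It is called *weakly associated* (Burton *et al.* (1986)) if

$$\operatorname{Cov}\big(F(X_i,i\in I),\,G(X_i,i\in J)\big)\ge0$$

for all disjoint finite sets $I,J$ and all bounded, coordinatewise nondecreasing $F,G$. It is *associated* (Esary *et al.* (1967)) if this also holds when $I$ and $J$ overlap. We study the estimators

$$f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad f_n=f_{n,h_n}.$$

For independent observations, the classical condition for uniform strong consistency is $nh_n^d/\log n\to\infty$; see Bertrand-Retali (1978), and Einmahl and Mason (2005) for uniformity in the bandwidth. Under association the problem was studied by Roussas (1991) and by Bagai and Prakasa Rao (1995). Theorem 3.3 of the latter paper concerns real observations with geometrically decreasing covariances, a Lipschitz density on a compact interval and a differentiable kernel, under the standing assumption $nh_n^4\to\infty$.

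Masry (2002) treated multivariate densities. Henriques and Oliveira (2005) and Douge (2007) derived rates from exponential inequalities, and a related inequality is due to Kallabis and Neumann (2006). Ragache and Wintenberger (2006) worked in the wider class of $\eta$-dependent sequences. With coefficients $O(e^{-\alpha k^b})$ and bounded densities for pairs of observations, their bound gives consistency on compact sets when $nh_n^d/(\log n)^{2+2/b}\to\infty$. As far as we know, the published conditions under association are sufficient ones only.

This paper determines which monotone bandwidths are permitted by a covariance bound $\theta$ alone, in every dimension, for the two families of bounds described in Section 3. For $\theta(k)=e^{-\alpha k^b}$, the exact condition is $nh_n^d/(\log n)^{1+1/b}\to\infty$. Thus, under the covariance hypothesis of Bagai and Prakasa Rao, dependence costs exactly one logarithm. Sufficiency in this particular case needs only one blocking step and is close to what known exponential inequalities give. The new points are necessity, and exact conditions for general bounds, where one blocking step loses too much. The main tool is a decomposition of each cluster of nearly equal observations into a dense core and a distant remainder, which are detected with windows of different widths.

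Section 2 collects auxiliary results. The density is treated in Section 3 and the failure rate in Section 4.

## 2. Preliminaries

We index the sequence by $\mathbb Z$ and write $|\cdot|$ for the maximum norm. Time intervals consist of integers. Put $\mathbb D=\{1,2,4,\dots\}$. A dyadic interval has the form $(a\lambda,(a+1)\lambda]$ with $a\in\mathbb Z$ and $\lambda\in\mathbb D$. Positive constants $c,C$ may change from line to line and never depend on $n$.

Let $\theta\ge0$ be nonincreasing with $\theta(1)>0$, and put $U(a,b)=\sum_{a\le k\le b}\theta(k)$. We assume that $f$ is bounded, that $\{X_n\}$ is weakly associated with finite variances, and that

(B) $\quad v(k):=\sum_{r,s=1}^d|\operatorname{Cov}(X_0^{(r)},X_k^{(s)})|\le C\theta(k)$ for $k\ge1$.

The upper bounds use weak association only through the following inequality, in which $\operatorname{Lip}_i$ is the Lipschitz constant in the $i$-th vector variable.

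**LEMMA 2.1.** (See Bulinski and Shashkin (2007), Theorem 1.5.3.) *For disjoint finite $I,J$ and Lipschitz $F,G$,*

$$|\operatorname{Cov}(F(X_i,i\in I),G(X_i,i\in J))|\le\sum_{i\in I}\sum_{i'\in J}\operatorname{Lip}_i(F)\operatorname{Lip}_{i'}(G)\,v(|i-i'|).$$

The usual proof applies to vectors. If $\tilde F=\sum_i\operatorname{Lip}_i(F)\sum_rx_i^{(r)}$ and $\tilde G$ is defined likewise, then $\tilde F\pm F$ and $\tilde G\pm G$ are nondecreasing, whence $|\operatorname{Cov}(F,G)|\le\operatorname{Cov}(\tilde F,\tilde G)$.

Call a countable family $(F_j)$ of complex functions *$a$-Lipschitz* if $\sum_j|F_j(x)-F_j(x')|\le a\sum_i|x_i-x_i'|$. The next lemma lets us sum over locations at no cost.

**LEMMA 2.2.** *If $(F_j)$ and $(G_j)$ are $a$- and $a'$-Lipschitz families of functions of the observations in disjoint finite sets $I$ and $J$, then*

$$\sum_j|\operatorname{Cov}(F_j,G_j)|\le Caa'\sum_{i\in I}\sum_{i'\in J}\theta(|i-i'|).$$

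PROOF. It suffices to treat finitely many real functions. Let $s_j$ be the sign of $\operatorname{Cov}(F_j,G_j)$. Apply Lemma 2.1 to $\sum\epsilon_jF_j$ and $\sum\epsilon_js_jG_j$, and average over all choices of signs $\epsilon_j$. ∎

The following comparison is based on the characteristic function method of Newman (1980).

**LEMMA 2.3.** *Let $I_b\subset[1,m]$ be intervals at mutual distance at least $q$. Put $Y_{bj}=\sum_{i\in I_b}\chi_{ij}(X_i)$, where each $(\chi_{ij})_j$ is a real $a$-Lipschitz family.*

(i) *If the functions $g_{bj}$ are bounded by $1$ and have Lipschitz constant $\xi$, then*

$$\sum_j\Big|E\prod_bg_{bj}(Y_{bj})-\prod_bEg_{bj}(Y_{bj})\Big|\le C\xi^2a^2mU(q,m).$$

(ii) *For each $j$, let the $Y^*_{bj}$ be independent, with the laws of the $Y_{bj}$. For bounded real intervals $A_j$ and $t>0$,*

$$\sum_j\Pr\Big[\operatorname{dist}\Big(\sum_bY_{bj},A_j\Big)>t\Big]\le\sum_j\Pr\Big[\sum_bY^*_{bj}\notin A_j\Big]+Ct^{-2}a^2mU(q,m).$$

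PROOF. For (i), detach the factors one at a time and use Lemma 2.2. For (ii), let $\chi$ be a smooth density supported by $[-1/2,1/2]$. Convolve the indicator of the $t/2$-neighbourhood of $A_j$ with $t^{-1}\chi(\cdot/t)$. The result equals $1$ on $A_j$ and vanishes at distance greater than $t$. Its Fourier transform is bounded by $2|\hat\chi(t\xi)|/|\xi|$. Now use Fourier inversion and (i) with $g_{bj}(y)=e^{i\xi y}$. ∎

A sum $S$ of independent $[0,z]$-valued variables, with $ES=m$, satisfies the Chernoff and Bernstein bounds

$$\Pr[S\ge t]\le(em/t)^{t/z},\qquad \Pr[|S-m|\ge t]\le2\exp\Big(-\frac{t^2}{2z(m+t)}\Big).\tag{2.1}$$

We combine them with truncation, as in Fuk and Nagaev (1971), but choose the level according to the distribution.

**LEMMA 2.4.** *Let $Y_b\ge0$ be independent with $m=\sum EY_b\le aT$, and put $\mu(R)=T^{-1}\sum E[Y_b;Y_b>T/R]$. For $0<\varepsilon<1$ there are $c_0,C>0$, depending only on $a$ and $\varepsilon$, such that for every $R^+\in\mathbb D$,*

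$$\Pr\Big[\Big|\sum Y_b-m\Big|>\varepsilon T\Big]\le C\sum_{R\in\mathbb D,\,R\le R^+}e^{-c_0R}\mu(R)+C\frac mTe^{-c_0R^+}.$$

PROOF. Put $S_R=\sum Y_b1\{Y_b\le T/R\}$. For some $c_0>0$,

$$\Pr[|S_R-ES_R|>\varepsilon T/2]\le C(m/T)e^{-8c_0R}.\tag{2.2}$$

For $\varepsilon R<2$ this is Markov's inequality. Otherwise use the first bound in (2.1) if $ES_R<\varepsilon T/(4e)$, and the second if not.

Call $R\in\mathbb D$ good if $\mu(R)\le(\varepsilon/4)e^{-2c_0R}$. If $1$ is not good, the assertion is trivial. Otherwise let $R_0\le R^+$ be the largest dyadic number up to which all are good. If $R_0<R^+$, then $e^{-8c_0R_0}\le Ce^{-4c_0R_0}\mu(2R_0)$. So in either case (2.2) at $R_0$ has the required size.

The remainder $\sum Y_b-S_{R_0}$ is nonnegative with mean at most $\varepsilon T/4$. It remains to bound the probability that it exceeds $\varepsilon T/2$. Let $N_R=\#\{b:Y_b>T/R\}$, so that $EN_R\le R\mu(R)$. The event forces either $N_1\ge1$, or $N_R>\varepsilon\sqrt R/10$ for some dyadic $R\in[2,R_0]$. When $\varepsilon\sqrt R<10$, use $\Pr[N_R\ge1]\le R\mu(R)$. For larger $R$, use

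$$\Pr[N_R\ge2]\le R^2\mu(R)^2\le R^2e^{-2c_0R}\mu(R).\qquad∎$$

We now introduce smoothed counts. Let $\varphi(u)=\prod_r(1-|u^{(r)}|)_+$ and $\psi(u)=\min\{1,(2-|u|)_+\}$. For $j\in\mathbb Z^d$ and $w,y>0$, put

$$\Phi_j^w(I)=\sum_{i\in I}\varphi(X_i/w-j),\qquad\Psi_j^w(I)=\sum_{i\in I}\psi(X_i/w-j),$$

$$H(I,w,y)=\frac1y\sum_j(\Psi_j^w(I)-y)_+.$$

Both families are $C/w$-Lipschitz, $\Phi_j^w\le\Psi_j^w$, and $\operatorname{Lip}_iH\le C/(yw)$.

A *$(w,y)$-cluster* is a set of at least $y$ indices whose observations have diameter at most $w$. Let $N(I,w,y)$ be the largest number of disjoint $(w,y)$-clusters in $I$. It is nondecreasing in $w$.

**LEMMA 2.5.** *We have $N(I,w,2y)\le H(I,w,y)$. If $y\ge1$, then*

$$H(I,w,y)\le\frac1y\sum_j\Psi_j^w(I)1\{\Psi_j^w(I)\ge y\}\le CN(I,4w,y).$$

PROOF. Every set of diameter at most $w$ lies in a cube on which some $\psi(\cdot/w-j)$ equals $1$. If $m\ge1$ disjoint $(w,2y)$-clusters are assigned to $j$, then $\Psi_j^w(I)-y\ge my$. This proves the first claim. The open supports of the functions $\psi(\cdot/w-j)$ have side $4w$ and fall into $4^d$ families of disjoint cubes. A support containing $m\ge y\ge1$ observations contains at least $m/(4y)$ disjoint $(4w,y)$-clusters. This proves the second claim. ∎

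**LEMMA 2.6.** *Let $L\in\mathbb D$, and let $A\subset[1,L]$ have more than $12$ elements. Some dyadic interval $J\subset[1,L]$, called a core of $A$, contains at least $\#A/12$ elements of $A$, while at least $\#A/2$ elements lie at distance greater than $|J|$ from $J$.*

PROOF. Take a shortest dyadic interval $J$ containing at least $\#A/12$ elements. Then $|J|\ge2$. Together with its two neighbours, $J$ consists of six dyadic intervals of length $|J|/2$, and each of these contains fewer than $\#A/12$ elements. ∎

## 3. Kernel-type density estimator

We impose the following conditions, jointly called (A).

(A1) $K$ is a bounded, almost everywhere continuous probability density with $\int\sup_{|v|<1}K(u+v)\,du<\infty$.

(A2) $h_n\downarrow0$, and $T_n=nh_n^d$ is nondecreasing.

Condition (A1) is direct Riemann integrability. It holds for every density of bounded variation on the line. The covariance bound is of one of two kinds.

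(B1) $\theta(k)\to0$, and for some $\nu>0$ we have $\theta(2k)\le\theta(k)|\log\theta(k)|^{-\nu}$ for all large $k$ with $\theta(k)>0$.

(B2) $\inf_k\theta(2k)/\theta(k)>0$ and $\limsup_k\theta(2k)/\theta(k)<1$.

Condition (B2) includes regular variation with any negative index. The corresponding bandwidth conditions are as follows, with $\sup\emptyset=0$.

(C1) $T_n/\tau_n\to\infty$, where $\displaystyle\tau_n=\max_{k\ge1}k\log^+\frac{n\theta(k)}k$.

(C2) $\displaystyle\sum_{L\in\mathbb D}L^{1+2/d}\,\theta(L)\,\sup\big\{nT_n^{-2-2/d}:T_n\le L\le n\big\}<\infty$.

**THEOREM 3.1.** *Let $\{X_n\}$ be strictly stationary and weakly associated, with a bounded density $f$. Assume* (A) *and* (B). *If either* (B1) *and* (C1) *hold, or* (B2) *and* (C2) *hold, then*

$$\sup_{h\ge h_n}\ \sup_{x\in R^d}|f_{n,h}(x)-Ef_{n,h}(x)|\to0\quad a.s.\tag{3.1}$$

*In particular, $\sup_x|f_n(x)-f(x)|\to0$ a.s. when $f$ is uniformly continuous.*

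**THEOREM 3.2.** *Assume* (A). *Suppose that* (B1) *holds and* (C1) *fails, or that* (B2) *holds and* (C2) *fails. Then there is a stationary, ergodic, weakly associated sequence satisfying* (B), *with a smooth compactly supported density, such that*

$$\Pr\Big[\limsup_n\ \sup_{x\in W}|f_n(x)-f(x)|>0\Big]>0$$

*for every neighbourhood $W$ of $[0,1]^d$. When $d=1$, the sequence is associated.*

**COROLLARY 3.1.** *Under* (A), *the following conditions are necessary and sufficient for uniform strong consistency for all stationary weakly associated sequences satisfying* (B) *and having a uniformly continuous density.*

| $\theta(k)$ | Condition |
|---|---|
| $\exp(-e^k)$ | $nh_n^d/(\log n\,\log\log n)\to\infty$ |
| $\exp(-\alpha k^b)$, $\alpha,b>0$ | $nh_n^d/(\log n)^{1+1/b}\to\infty$ |
| $\exp(-\log^2k)$ | $nh_n^d/(\sqrt{\log n}\,e^{\sqrt{\log n}})\to\infty$ |
| $k^{-a}$, $a>1+2/d$ | $\sum_n(nh_n^d)^{-1-a}<\infty$ |
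| $k^{-a}$, $0<a<1+2/d$ | $\sum_nn^{-1-a}h_n^{-2d-2}<\infty$ |

PROOF. The first three rows follow by evaluating $\tau_n$. For the last two, bound the supremum in (C2) by twice the sum over dyadic $n$, and sum over $L$ first. For the reverse bound, take $n=L$ if $a<1+2/d$. If $a>1+2/d$, group the dyadic $n$ according to the $L$ with $L/2<T_n\le L$, and note that each group contributes a geometric sum. By (A2), the dyadic series converge together with those displayed. ∎

*Remark* 3.1. Since (3.1) is uniform in $h$, under geometric decay it covers all bandwidths with $nh_n^4\to\infty$ when $d=1$, whether monotone, irregular or data dependent. For densities with jumps, (3.1) gives uniform consistency on compact sets of continuity points. No exact condition is claimed outside (B1) and (B2), for instance for slowly varying $\theta$. For $d\ge2$, necessity is proved for weak association only.

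### 3.1 *Reduction to smoothed counts*

Put

$$p(n,w,\varepsilon)=\sum_j\Pr\big[|\Phi_j^w([1,n])-E\Phi_j^w([1,n])|>\varepsilon nw^d\big].$$

As in Etemadi (1981), nonnegativity of the summands replaces a maximal inequality.

**LEMMA 3.1.** *If $\sum_{n\in\mathbb D}p(n,bh_n,\varepsilon)<\infty$ for all $b,\varepsilon\in(0,1)$, then* (3.1) *holds.*

PROOF. Fix $\delta,\varepsilon\in(0,1)$ and $Q\in\mathbb D$. Given a large $n$, choose $m\in\mathbb D$ with $Qm\le n<2Qm$. Put $w=\delta(2Q)^{-1/d}h_m$, so that $w\le\delta h_n$ by (A2).

By stationarity and the Borel–Cantelli lemma, almost surely for large $m$, each of the first $2Q$ blocks of length $m$ has all its counts $\Phi_j^w$ within $\varepsilon mw^d$ of their means. On an incomplete block, both the count and its mean lie in $[0,(\|f\|_\infty+1)mw^d]$. Hence all counts over $[1,n]$ are within $\varepsilon'nw^d$ of their means, where $\varepsilon'=\varepsilon+(\|f\|_\infty+1)/Q$.

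The functions $\varphi(\cdot/w-j)$ form a partition of unity, and each has integral $w^d$. For $h\ge h_n$, bracket $h^{-d}K((x-\cdot)/h)$ between two linear combinations of them, with its infima and suprema over their open supports as coefficients. The brackets differ in integral by at most $\Omega_\delta$, the integral over $u$ of the oscillation of $K$ on $\{v:|v-u|<2\delta\}$. Therefore

$$|f_{n,h}(x)-Ef_{n,h}(x)|\le\varepsilon'(1+\Omega_\delta)+\|f\|_\infty\Omega_\delta.$$

By (A1) and dominated convergence, $\Omega_\delta\to0$ as $\delta\to0$. ∎

Both (C1) and (C2) are preserved when $h_n$ is replaced by $bh_n$; for (C2), see (3.4). It therefore suffices to prove $\sum_{n\in\mathbb D}p(n,h_n,\varepsilon)<\infty$. We often write $h=h_n$ and $T=T_n$.

### 3.2 *Uniform strong consistency under rapid decay*

Assume (B1) and (C1). Then $\theta$ decreases faster than every power, and $\log(n\theta(1))\le\tau_n=n^{o(1)}$. In particular $T/\log n\to\infty$. Put $\kappa=1/100$. Since (3.1) is uniform in $h$, we may replace $T_n$ by $\min(T_n,n^\kappa)$.

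For any fixed $\delta,\Gamma>0$ and all large $n$,

$$\frac{n\theta(k)}k\le\frac{e^{\delta T/(12k)}}{(\log n)^2}\qquad\text{for all }k\ge\frac T{\Gamma\log n}.\tag{3.2}$$

This is clear for $k\ge\sqrt n$. Otherwise take an integer $s\ge3/\nu$ and put $k'=\lfloor k/2^s\rfloor$. By the definition of $\tau_n$ and (C1), $\theta(k')\le(k'/n)e^{\tau_n/k'}\le n^{-1/4}$. Applying (B1) $s$ times gives $\theta(k)\le C(\log n)^{-3}\theta(k')$, and (3.2) follows.

Let $q$ be the largest dyadic number not exceeding $n^\kappa$.

**LEMMA 3.2.** *Fix $\delta>0$. For large $n$ and $1\le R\le\kappa\log n/(2\delta)$,*

$$\frac nq\,EN([1,q],4h,T/R)\le Ce^{3\delta R}(\log n)^{-2}.$$

PROOF. Put $y=T/R$, which tends to infinity uniformly in $R$. Let $\eta=\eta_0e^{-\delta R}$, where $\eta_0$ is a small constant. Then $\eta\ge n^{-\kappa}$. Fix a dyadic interval $J\subset[1,q]$ of length $\lambda\ge y/12$, and define widths by

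$$w^d=\eta y/\lambda,\qquad w_i^d=w^d\big(1+\operatorname{dist}(i,J)/\lambda\big)^{-3/2},\quad1\le i\le q.$$

They satisfy $\sum_iw_i^d\le5\eta y$, $n^{-4\kappa}\le w_i^d\le1$ and $w_i\ge4h$. Put

$$F=H(J,w,y/24),\qquad G=\min\Big\{1,\Big(\frac4y\sup_x\sum_{\operatorname{dist}(i,J)>\lambda}\psi\Big(\frac{X_i-x}{w_i}\Big)-1\Big)_+\Big\},$$

where $i$ ranges over $[1,q]$. By Lemmas 2.5 and 2.6, at most $FG$ disjoint $(4h,y)$-clusters have core $J$. We bound $\operatorname{Cov}(F,G)$ and $EF\,EG$ separately.

Since $\operatorname{Lip}_iG\le4/(yw_i)$, Lemma 2.1 gives

$$\lambda^{-1}|\operatorname{Cov}(F,G)|\le C\eta^{-2}y^{-2-2/d}\sum_{k>\lambda}k^{2/d}\theta(k)(\lambda/k)^{1/(2d)}.$$

By (B1), the sum of these bounds over dyadic $\lambda\ge y/12$ is at most $C\eta^{-2}\theta(k_0)/k_0$, where $k_0=\lceil y/12\rceil$. There are $q/\lambda$ intervals of length $\lambda$. So, by (3.2), the covariances contribute at most the asserted amount.

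Let $\mathcal E$ be the event that, for some $x$, more than $y/24$ indices $i\in[1,q]$ satisfy $|X_i-x|\le2w_i$. Then $G\le1_{\mathcal E}$ and $F\le Cq1_{\mathcal E}$. We claim that

$$\Pr[\mathcal E]\le n^{-3/4}.\tag{3.3}$$

Given this, the products $EF\,EG$ contribute at most $Cqn^{-1/2}$, and the lemma follows.

To prove (3.3), let $\omega=\min_iw_i$ and $\chi_{ij}(z)=\psi((z-\omega j)/(3w_i))$. These families are $Cn^{4\kappa}$-Lipschitz. On $\mathcal E$, some $j$ has $\sum_i\chi_{ij}(X_i)>y/24$. The means $m_j$ of these sums satisfy $m_j\le C\eta y$ and $\sum_jm_j\le Cn^{5\kappa}$. Choose $\eta_0$ so that $96em_j/y\le e^{-\delta R}$.

Cut $[1,q]$ into blocks of length $k=\lceil T/(\Gamma\log n)\rceil$, the last possibly shorter, and treat odd and even blocks separately. Lemma 2.3(ii) with $t=y/96$, followed by (2.1), yields

$$\Pr[\mathcal E]\le2\sum_j(96em_j/y)^{y/(96k)}+Cn^{10\kappa}\theta(k).$$

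Here $\theta(k)\le(k/n)e^{\tau_n/k}\le n^{2\kappa-1}$. For large $\Gamma$ we have $y/(96k)\ge\Gamma\log n/(192R)\ge2$, so the sum is at most $Cn^{5\kappa-\delta\Gamma/384}$. Taking $\Gamma$ large proves (3.3). ∎

PROOF OF THEOREM 3.1 UNDER (B1). For $n\in\mathbb D$, cut $[1,n]$ into blocks of length $q$ and separate odd from even blocks. Apply Lemma 2.3(ii) with $t=\varepsilon T/4$ to each class. Its error is at most $CnU(q,n)/(Th)^2=O(n^{-1})$.

For each $j$, apply Lemma 2.4, with $\varepsilon/4$, to the independent block counts. Take $R^+$ between $(2/c_0)\log n$ and $(4/c_0)\log n$. The means sum over $j$ to at most $n$, so the last terms in Lemma 2.4 sum to $O(n^{-1})$. With $\delta=\kappa c_0/8$, Lemmas 2.5 and 3.2 give

$$\sum_j\mu_j(R)\le Ce^{3\delta R}(\log n)^{-2},\qquad R\le R^+.$$

Since $3\delta<c_0$, we obtain $p(n,h_n,\varepsilon)\le C(\log n)^{-2}$, which is summable over $\mathbb D$. ∎

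### 3.3 *Uniform strong consistency under decay of polynomial type*

Assume (B2), and choose $a_0>0$ such that $\theta(k)\le C(l/k)^{a_0}\theta(l)$ for $k\le l$. Let $\Sigma(s)$ be the series in (C2) with the constraint replaced by $sT_n\le L\le n$. If $(L,n)$ is admissible for $s/2$ and $2sh_n^d\le1$, then $(L,n)$ or $(2L,n)$ is admissible for $s$. Only finitely many $n$ have $2sh_n^d>1$. Hence

$$\Sigma(s/2)\le C\Sigma(s)+C_s,\tag{3.4}$$

where $C_s$ is bounded for $s\le1$. In particular, the series $\Sigma(s)$ converge or diverge together.

Now assume (C2). Taking $L$ comparable to $T_n$ shows that

$$n\le CT_n^{1+a_0}.\tag{3.5}$$

Put $a(l,y)=\theta(l)l^{1+2/d}y^{-2-2/d}$. Iterating (3.4), we find $B\ge3+a_0$ such that

$$\sum_{l\in\mathbb D}\sup\{n\,a(l,T_n/R):T_n/(24R)\le l\le n\}\le CR^{B-1},\qquad R\ge1.\tag{3.6}$$

For $\eta>0$, define

$$w(L,y)=(\eta y/L)^{1/d},\qquad\rho(L,y)=L^{-1}EH([1,L],w(L,y),y).$$

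Thus $\rho$ measures the rate at which windows with mean count $O(\eta y)$ receive more than $y$ observations.

**LEMMA 3.3.** *If $\eta$ is small enough, then for all $R\ge1$ and $D\in\mathbb D$,*

$$\sum_{n\in\mathbb D,\ n\ge D}n\,\rho(n/D,T_n/R)\le CR^B.$$

PROOF. Let $m(R,D)$ be this sum restricted to $n\le n_1$, and put $M=\sup_{R,D}R^{-B}m(R,D)$. This is finite because $\rho(L,y)\le C/y$. We shall bound $M$ independently of $n_1$.

Set $\gamma=1/(24dB)$. Let $Q\in\mathbb D$ be large, depending only on $d$ and $\gamma$. In this proof, constants that depend on $\eta$ are written $C_\eta$. Fix $R$ and $D$, and for each $n$ write

$$L=n/D,\quad y=y_n=T_n/R,\quad w=w(L,y),\quad L_0=4L/Q.$$

By (3.5), the terms with $y<\max(48,Q)$ contribute at most $CR^{2+a_0}\le CR^{B-1}$. The terms with $L\le y$ vanish. We consider the others.

*Step* 1: *shortening the interval.* Cut $I=[1,L]$ into $Q$ equal blocks $I_b$, and let $I_b^+$ be the union of $I_b$ and its neighbours in $I$. With $\Psi_j=\Psi_j^w$,

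$$(\Psi_j(I)-y)_+\le\sum_b\Big(\Psi_j(I_b)-\frac yQ\Big)_+\Big(\frac2y\Psi_j(I\setminus I_b^+)+1\{\Psi_j(I_b^+)\ge y/2\}\Big).$$

Since $E\Psi_j(I)\le C\eta y$, Lemmas 2.2 and 2.5 give

$$\rho(L,y)\le C\eta\,\rho(L/Q,y/Q)+C_\eta a(L,y)+CL_0^{-1}EN([1,L_0],4w,y/2).\tag{3.7}$$

Multiply by $n$ and sum. Distinct $n$ give distinct $L$. By (3.6), the first two terms contribute at most $C\eta MR^B+C_\eta R^{B-1}$.

*Step* 2: *classifying the clusters.* Take a cluster counted in the last term of (3.7), with core $J_0$ of length $\lambda\ge y/24$. For dyadic $l\in[\lambda,L_0/2]$, put $t=\min(l/\lambda,L_0/l)$. The sum of $t^{-\gamma}$ over these $l$ is bounded in terms of $\gamma$. Hence, for some $l$, at least $cyt^{-\gamma}$ elements of the cluster have distance from $J_0$ in $(l,2l]$.

Let $J\supset J_0$ be the dyadic interval of length $l/t$. Either $J=J_0$ or $|J|\le l/2$, so those elements have distance from $J$ in $(l/2,2l]$. That region consists of six intervals of length $l/2$. One of them, $V$, therefore contains at least $2z$ elements, while $J$ contains at least $2y'$, where

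$$y'=y/48,\qquad z=c_1yt^{-\gamma},\qquad c_1=c_1(\gamma)\le1.$$

Let $Z_n(J,V)$ be the largest number of disjoint sets with at least $2y'$ elements in $J$, at least $2z$ in $V$, and observations of diameter at most $4w$. By stationarity,

$$L_0^{-1}EN([1,L_0],4w,y/2)\le\sum_{l,t,V}|J|^{-1}EZ_n(J,V).\tag{3.8}$$

Here $J=[1,l/t]$, the interval $V$ takes six values, and $l,t\in\mathbb D$ satisfy $y/24\le l\le L_0/2$ and $t\le\min(l,L_0/l)$. Note that

$$\sum_{i\in J}\sum_{i'\in V}\theta(|i-i'|)\le C|J|\,l\,\theta(l).\tag{3.9}$$

We shall use the three widths

$$w(|J|,y'),\qquad w(|V|,z),\qquad\omega=\tfrac14(l/L_0)^{2\gamma/d}w(l,y'/2).$$

Each has $d$-th power at least $c\eta y/L_0$, with $c=c(d,\gamma)$. We take $Q$ so large that each is at least $4w$. Let $\sigma\ge1$ be a number to be chosen, and split (3.8) according to whether $L_0/l\le\sigma$.

*Step* 3: *terms with $L_0/l=2^s\le\sigma$.* As in Lemma 2.5,

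$$Z_n(J,V)\le\frac1{y'z}\sum_j(\Psi_j^\omega(J)-y')_+\,\Psi_j^\omega(V).$$

Since $t\le2^s$, we have $E\Psi_j^\omega(V)/z\le C\eta2^{-\gamma s}$. Also $4\omega\le w(|J|,y'/2)$, so Lemma 2.5 gives $EH(J,\omega,y')\le C|J|\rho(|J|,y'/2)$. By Lemma 2.2 and (3.9),

$$|J|^{-1}EZ_n(J,V)\le C\eta2^{-\gamma s}\rho(|J|,y/96)+C_\eta\sigma^{5\gamma}a(l,y).$$

For fixed $s$ and $t$, the ratios $n/|J|$ and $n/l$ do not depend on $n$. There are at most $s+1$ values of $t$. After multiplication by $n$ and summation, these terms contribute at most

$$C\eta MR^B+C_\eta\sigma^{6\gamma}R^{B-1}.$$

*Step* 4: *terms with $L_0/l>\sigma$.* Fix $l,t,V$, and treat together all sample sizes $n$ for which such a term occurs. They satisfy $n\ge lu$, where $u=\max(\sigma,t)$. With maxima over these $n$, put

$$F=\max_n\sqrt n\,H(J,w(|J|,y_n'),y_n'),\qquad G=\max_n\sqrt n\,H(V,w(|V|,z_n),z_n).$$

Lemma 2.5 gives $\sqrt nZ_n\le\min(F,G)$. As $Z_n$ is an integer, it vanishes unless $\sqrt n\le G$. Summing a geometric series, we get $\sum_nnZ_n\le4FG$.

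By Lemma 2.1 and (3.9),

$$|J|^{-1}|\operatorname{Cov}(F,G)|\le C_\eta\,t^{2\gamma-1/d}\max_nn\,a(l,y_n).$$

The gain $t^{-1/d}$ comes from the wider window used on $J$. By (3.6), the sum over $l$ and $t$ is at most $C_\eta R^{B-1}$.

For the product of the means, the definition of $M$ gives

$$EG\le ClM(Rt^\gamma)^B\sum_{n\in\mathbb D,\ n\ge lu}n^{-1/2}\le CM(Rt^\gamma)^B(l/u)^{1/2}.$$

Grouping terms according to $D'=n/l$, we also have

$$\sum_l\sqrt l\,|J|^{-1}EF\le\sum_{D'\in\mathbb D,\ D'\ge u}(D')^{-1/2}m(48R,D't)\le CMR^Bu^{-1/2}.$$

Since $\gamma B\le1/2$, it follows that

$$\sum_{l,t}|J|^{-1}EF\,EG\le CM^2R^{2B}\sum_{t\in\mathbb D}\frac{t^{\gamma B}}{\max(\sigma,t)}\le CM^2R^{2B}\sigma^{-1/2}.$$

*Step* 5: *conclusion.* We have shown that

$$R^{-B}m(R,D)\le C_1\eta M+C_\eta\sigma^{6\gamma}R^{-1}+C_2M^2R^B\sigma^{-1/2},$$

with $C_1,C_2\ge1$ independent of $\eta$. Take $\eta\le1/(3C_1)$ and $\sigma=(3C_2(1+M)R^B)^2$. Since $12\gamma B\le1/2$, we get

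$$M\le\tfrac23M+C_\eta(1+M)^{1/2}.$$

This bounds $M$ independently of $n_1$. ∎

PROOF OF THEOREM 3.1 UNDER (B2). We distinguish one large block from several deviant ones, in the spirit of Hoffmann-Jørgensen (1974). Put $\kappa=1/(3+3a_0)$, and fix an integer $r\ge B+2a_0+2$ with $\kappa(r-1)\ge2$. Cut $[1,n]$ into $Q$ equal blocks, where $Q\in\mathbb D$ is now large in terms of $r,\varepsilon,\eta$ and $\|f\|_\infty$. Let $Y_{bj}$ be the count $\Phi_j^h$ on block $b$, and put $z=\varepsilon T/(8r)$, so that $EY_{bj}\le z$.

If the total count deviates by more than $\varepsilon T$, then either some $Y_{bj}$ exceeds $z$, or at least $2r$ blocks deviate by more than $\varepsilon T/(2Q)$. In the second case, $r$ of them have the same parity. Lemma 2.3(i), applied to Lipschitz approximations of indicators, gives

$$p(n,h,\varepsilon)\le Q\sum_j\Pr[Y_{1j}>z]+Cn\,a(n,T)+C\sum_j\pi_j^r,\tag{3.10}$$

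where $\pi_j=\Pr[|Y_{1j}-EY_{1j}|>\varepsilon T/(4Q)]$. For large $Q$ we have $4h\le w(n/Q,z/2)$, so by Lemma 2.5 the first term is at most $Cn\rho(n/Q,z/2)$. Lemma 3.3 and (3.6) show that the first two terms are summable over $\mathbb D$.

For dyadic $R\le n^\kappa$, cut the first block into $R^2$ pieces of length $q=n/(QR^2)$, and cap their counts at $T/R$. For large $n$, both $q$ and $T/R$ are at least $1$, by (3.5). Apply Chebyshev's inequality to the capped sum and Markov's inequality to the remainder. Equal and adjacent pieces contribute at most $CT^2/R$ to the variance. The other covariances are controlled by Lemma 2.2, and the remainder by Lemma 2.5, since $4h\le w(q,T/(2R))$. Thus $\pi_j\le C/R+\Delta_j(R)$, where $\Delta_j(R)\ge0$ and

$$\sum_j\Delta_j(R)\le CR^{2a_0}n\,a(n,T)+Cn\rho(q,T/(2R)).$$

If $R$ is the first dyadic number with $\Delta_j(R)>1/R$, then $\pi_j\le C/R$, and so $\pi_j^r\le CR^{1-r}\Delta_j(R)$. If there is no such $R\le n^\kappa$, then $\pi_j^r\le Cn^{-2}\pi_j$. Markov's inequality gives $\sum_j\pi_j\le Cn$. By Lemma 3.3 and (3.6),

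$$\sum_{n\in\mathbb D}\sum_j\pi_j^r\le C+C\sum_{R\in\mathbb D}R^{1-r}(R^{2a_0}+R^B)<\infty.$$

Hence (3.10) is summable, and Lemma 3.1 completes the proof. ∎

### 3.4 *Necessity of the bandwidth conditions*

Fix a smooth compactly supported density $f$ equal to $1/2$ on $[0,1]^d$. We construct sequences in which probability mass is occasionally moved upwards into a small cube.

A *scheme* is a countable set of indices $m$, each with a duration $L_m\ge1$, a rate $p_m\in[0,1)$, and two cubes in $[0,1]^d$: a source $S_m$ and a target $Q_m$. Two sources are either equal or disjoint. The indices with a given source are linearly ordered so that the uniform laws on their targets increase stochastically, and these laws dominate the uniform law on the source. Finally, for some $\beta\le1$,

$$\sum_mp_mL_m\frac{|S_m|}{|Q_m|}1_{Q_m}\le\beta\quad\text{a.e.}\tag{3.11}$$

Let $\zeta_{m,s}$, $s\in\mathbb Z$, be independent Bernoulli($p_m$) variables. Call $m$ *active* at time $t$ if $\zeta_{m,s}=1$ for some $s\in(t-L_m,t]$. Integrating (3.11) shows that, almost surely, each source $S$ has finitely many active indices. Let $u_{S,t}$ be the uniform density on the target of the highest one, or on $S$ if there is none. Given $\zeta$, let the $X_t$ be independent with densities

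$$g_t=f+\frac14\sum_S|S|\,(u_{S,t}-Eu_{S,t}).$$

These are nonnegative, because $\sum_S|S|Eu_{S,t}\le1_{\cup S}+\beta1_{[0,1]^d}$.

**LEMMA 3.4.** *The sequence $\{X_t\}$ is stationary, ergodic and weakly associated, with density $f$. It is associated when $d=1$. If $\Delta_m$ is the diameter of the union of $S_m$ and all its targets, then*

$$v(k)\le C\sum_{m:L_m>k}p_mL_m|S_m|^2\Delta_m^2.\tag{3.12}$$

PROOF. The sequence is a shift-equivariant function of an i.i.d. sequence, and $Eg_t=f$. Each conditional law increases stochastically with $\zeta$. Thus the conditional means of nondecreasing functions of the observations are nondecreasing in $\zeta$. Their covariance is nonnegative, since independent variables are associated (Esary *et al.* (1967)); martingale convergence extends this fact to countably many variables. The conditional covariance vanishes for disjoint index sets, and when $d=1$ it is nonnegative for all index sets.

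For (3.12), note that different sources contribute independently to $E[X_t\mid\zeta]$. For one source, set to zero the variables $\zeta_{m,s}$ that affect both times $0$ and $k$. This makes the barycentre of $u_{S,0}$ independent of $u_{S,k}$. It moves that barycentre by at most the common diameter $\Delta_m$, and does so with probability at most $\sum_{m:S_m=S,\,L_m>k}p_mL_m$. The bound follows. ∎

PROOF OF THEOREM 3.2. By (A1), $K\ge c_K>0$ on some cube of side $b\le1$. Suppose that $Q_m$ has side $bh_n$, and let $N$ be the number of $t\in[1,n]$ for which $u_{S_m,t}$ is supported by $Q_m$. There is a nonrandom $x$ within $O(h_n)$ of $Q_m$ such that

$$E[f_n(x)\mid\zeta]\ge Ef_n(x)+\frac{c_K|S_m|N}{4T_n}-\frac\beta4-\frac1{4h_n^d}\int_{\cup S}K\Big(\frac{x-z}{h_n}\Big)dz.\tag{3.13}$$

We shall build the scheme from finite batches $i=1,2,\dots$, whose sample sizes tend to infinity. For each large $i$, with probability at least $c$, some pair $(n,x)$ of the batch will satisfy $E[f_n(x)\mid\zeta]\ge f(x)+2\delta$, with $\delta>0$ fixed.

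This suffices. Indeed, $\operatorname{Var}(f_n(x)\mid\zeta)\le\|K\|_\infty T_1^{-1}E[f_n(x)\mid\zeta]$. By the Paley–Zygmund inequality, $f_n(x)\ge f(x)+\delta$ then has conditional probability bounded away from zero. By Fatou's lemma, such a deviation occurs in infinitely many batches with positive probability.

*The case* (B1). Along a subsequence, $T_n\le C_0\tau_n$ with $C_0\ge1$. Let $k$ attain the maximum defining $\tau_n$, and replace it by $\lceil T_n\rceil$ if $k>T_n$. Since $\theta(k)/k$ is nonincreasing, $R=T_n/k$ satisfies

$$R\ge c,\qquad n\theta(k)/k\ge e^{R/C_0-1}.\tag{3.14}$$

Also $R=O(\log n)$, and $T_n$ and $k$ are $n^{o(1)}$. Choose $\sigma\in(0,1/(2C_0)]$ so small that $M=\lceil e^{\sigma R}\rceil\le n^{1/(2d)}$ for large $n$. Pass to a rapidly increasing subsequence $n_i$ along which either $k_i$ is constant or $k_{i+1}\ge2k_i$.

Use the single source $S=[0,1/4]^d$. Batch $i$ has $M$ targets of side $bh_n$, placed consecutively along the diagonal of $[1-2^{-i},1-2^{-i-1}]^d$. They fit because $Mh_n\to0$. Order all targets by position. Give those of batch $i$ the duration $k$ and the rate $p=\beta b^dR/n$, where $\beta>0$ is small. Then (3.11) holds.

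By (3.14), $Mpk\le C\theta(k)$. Also $Mpk\le Mh_n^d\to0$, so we may assume $\sum_iM_ip_ik_i\le1/4$. Now (3.12) gives (B). This is immediate if $k_i$ is constant, and otherwise (B1) gives $\sum_{k_i>l}\theta(k_i)\le C\theta(l)$.

Take $\lfloor n/(2k)\rfloor$ disjoint slots of length $2k$ in $[1,n]$. Say that $m$ hits a slot if $\zeta_{m,s}=1$ for some $s$ in its first half. Each hit supplies $k$ active times within that slot. The number of hits is binomial, with mean $\lambda\in[\beta b^dR/8,\beta b^dR/2]$. Put $A=\max(1,8\cdot4^d/c_K)$ and $j_0=\lceil A\beta R\rceil$. The probability of at least $j_0$ hits is at least $(\lambda/j_0)^{j_0}e^{-2\lambda}$.

If $A\beta R\ge1$, this is at least $(b^d/(16A))^{2A\beta R}e^{-\beta R}$, which exceeds $e^{-\sigma R}$ once $\beta$ is fixed small enough. If $A\beta R<1$, it is at least a positive constant. Hence, with probability at least $c$, some target of the batch has at least $j_0$ hits.

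Select the lowest such target. The selection does not involve the variables of higher targets. At any given time, some higher target is active with probability at most $1/4$. By Markov's inequality, $N\ge kj_0/2$ with conditional probability at least $1/2$. In that event the second term on the right of (3.13) is at least $\beta$. The last term is $o(1)$, since the targets stay away from $S$. As $Ef_n\to f$ uniformly, we may take $\delta=\beta/4$.

*The case* (B2). Put $A=\max(1,8/c_K)$ and $s_i=A2^{(i+3)d}$. By (3.4), $\Sigma(s_i)=\infty$. Every tail of this series diverges: its terms are finite if $T_n\to\infty$, and are eventually infinite otherwise.

We can therefore choose finite batches of pairs $(L,n)$, with all the dyadic numbers $L$ distinct, and rates $p$, such that in batch $i$

$$s_iT_n\le L\le n,\qquad p\le a(L,T_n),\qquad\sum pn=c_2:=b^d/(2^dA).$$

For each pair, let $w$ be the least integer power of $2$ with $w^d\ge AT_n/L$. Then $h_n\le w\le2^{-i-2}$. With $z_i=(2^{-i},\dots,2^{-i})$, assign to the pair the duration $L$ and the cubes

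$$S=z_i+[-2w,-w)^d,\qquad Q=z_i+[-bh_n,0]^d.$$

Smaller targets rank higher. Different batches occupy cubes with disjoint interiors, and $pL|S|/|Q|\le pn/c_2$. Hence (3.11) holds with $\beta=1$. Moreover $pLw^{2d+2}\le C\theta(L)$, so (3.12) and (B2) give

$$v(k)\le C\sum_{L\in\mathbb D,\ L>k}\theta(L)\le C\theta(k).$$

With probability at least $1-e^{-c_2/2}$, some index $m$ of the batch has $\zeta_{m,s}=1$ for an $s\in[1,\lceil n/2\rceil]$. Since the targets are nested, this gives $N\ge L/2$. Then (3.13) yields $E[f_n(x)\mid\zeta]\ge Ef_n(x)+1/2$, and we may take $\delta=1/8$. ∎

## 4. Kernel-type failure rate estimator

Let $d=1$. Write $\bar F$ for the survival function of $X_1$ and $\bar F_n$ for its empirical version. The failure rate $r=f/\bar F$ is estimated by $r_n=f_n/\bar F_n$. The next result turns the sufficient conditions of Theorem 4.2 in Bagai and Prakasa Rao (1995) into exact ones.

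**THEOREM 4.1.** *Assume* (A), *and either* (B1) *or* (B2). *The corresponding condition,* (C1) *or* (C2), *is necessary and sufficient for*

$$\sup_{x\le x_0}|r_n(x)-r(x)|\to0\quad a.s.$$

*to hold for every stationary associated sequence satisfying* (B) *with a uniformly continuous density, and every $x_0$ with $\bar F(x_0)>0$.*

PROOF. If the condition holds, Theorem 3.1 gives $f_n\to f$ uniformly, and hence in $L^1$ by Scheffé's lemma, almost surely. Since $h_n\to0$, the empirical law then converges weakly to the law of $X_1$. Continuity of $\bar F$ gives $\bar F_n\to\bar F$ uniformly. The assertion follows because $f$ is bounded and $\bar F\ge\bar F(x_0)>0$ on $(-\infty,x_0]$.

If the condition fails, take the sequence of Theorem 3.2. It is ergodic, so again $\bar F_n\to\bar F$ uniformly almost surely. Since $f(1)=1/2$, there is an $x_0>1$ with $\bar F(x_0)>0$. Almost sure uniform convergence of $r_n$ to $r$ on $(-\infty,x_0]$ would imply that of $f_n=r_n\bar F_n$ to $f$, contrary to Theorem 3.2. ∎
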